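# Eliminating Disjunction from the μ-calculus

Claude

*Autonomous unpublished manuscript*

**Abstract** Kimura, Togashi and Shiratori synthesize processes from facts written in the μ-calculus without $\vee$ and $\mu$. We determine which properties can be stated under this restriction, and which can be stated when only $\vee$ is excluded. Over labelled transition systems with a finite alphabet, every formula has a strongest consequence without $\vee$, and a strongest one without $\vee$ and $\mu$. Both are computable as equation systems of doubly exponential size, and such growth is unavoidable. Hence it is decidable, for formulae of any alternation depth, whether disjunction can be eliminated. This problem is EXPTIME-hard and lies in 2EXPTIME. Deciding whether a disjunction-free formula separates two given formulae is 2EXPTIME-complete. For the logic without $\vee$ and $\mu$ we also prove a preservation theorem: a formula is expressible in it exactly when it obeys a limit law and one exchange law for summands. Deciding this is EXPTIME-complete.

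**key words** μ-calculus, process synthesis, definability, separation, preservation theorem

## 1 Introduction

Modal logic describes what a process does without saying how it is built [17]. Kozen's μ-calculus [12] adds fixed points, so that unbounded behaviour can be described too. Synthesis starts from such descriptions and looks for a process.

Kimura, Togashi and Shiratori [10] treat synthesis as inductive inference from a sequence of facts. They admit only the fragment $\mathcal L_d$ without $\vee$ and $\mu$, because these operators leave open which requirement is to be met and cause backtracking. They measure the loss by a preorder $\le_d$, which they bound from above and below, and they name the removal of the restriction as the remaining task. A later paper [11] admits more formulae.

The restriction is syntactic, but a fact is a property and can be written in many ways. Two questions therefore arise. When can a fact be rewritten without disjunction? When it cannot, is there a best disjunction-free substitute? The second answer is not automatic: $\nu x.\langle a\rangle x$, for example, has no strongest consequence without fixed points. We ask both questions for $\mathcal L_d$ and for the larger fragment $\mathcal L_c$, which excludes $\vee$ alone.

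Answers are known in two narrower settings. Without fixed points, Kurtonina and de Rijke [14] characterize disjunction-free description logics by simulations from sets of states to states, and Brandt, Küsters and Turhan [2] compute best disjunction-free approximations. On trees with named successors, excluding disjunction amounts to top-down determinism. Niwiński and Walukiewicz [18] decide whether a regular language of infinite trees is deterministic, and Facchini, Murlak and Skrzypczak [5] treat game automata. Our setting combines fixed points with unnamed successors, where the witness of a diamond must be chosen and is also subject to the boxes.

Other fragments of the μ-calculus have been characterized in [3, 7, 15, 19], and separation by modal formulae is studied in [9]. To our knowledge, definability in $\mathcal L_c$ or $\mathcal L_d$ has not been decided before. Our subset construction is related to the deterministic hull of a modal transition system [1], and our exchange law to subtree exchange for deterministic tree automata [16].

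This paper proves the following, for a finite alphabet that is part of the input.

1. Every formula has a computable strongest consequence in $\mathcal L_c$ and in $\mathcal L_d$ (Theorem 11). Doubly exponential size is sufficient for equation systems, and it is necessary (Theorem 27).
2. Separability by $\mathcal L_c$ is 2EXPTIME-complete. In particular, elimination of disjunction is decidable (Theorems 16 and 26).
3. Expressibility in $\mathcal L_d$ is characterized by two laws and is EXPTIME-complete. When a translation exists, an equation system of singly exponential size suffices (Theorems 21, 23 and 26).

We do not determine the exact complexity of definability in $\mathcal L_c$. It lies between EXPTIME and 2EXPTIME.

Section 2 fixes the notation. Section 3 constructs the strongest consequences and gives the separation algorithm. Section 4 characterizes $\mathcal L_d$, and Section 5 proves the lower bounds.

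## 2 Preliminaries

### 2.1 Processes

Let $\mathcal A$ be a finite alphabet of actions.

**Definition 1** A *process* is a state of a labelled transition system over $\mathcal A$, of any size and branching. If $p\xrightarrow{a}p'$, then $p'$ is an *$a$-derivative* of $p$. The set of actions that $p$ can perform is $\mathrm{init}(p)$. A process is *finite-state* if it reaches finitely many states.

The process $a.p$ has one transition, to $p$. A sum has the transitions of all its summands, and $\mathbf 0$ is the empty sum. A finite or infinite word also denotes the process that performs this word and nothing else. □

Strong equivalence is written $\sim$. The relation $\sim_0$ relates all processes, and $p\sim_{k+1}q$ holds if each transition of either process is matched by the other with targets related by $\sim_k$.

### 2.2 μ-calculus

**Definition 2** Formulae are given by
$$f ::= T\mid F\mid x\mid f\wedge f\mid f\vee f\mid\langle a\rangle f\mid[a]f\mid\mu x.f\mid\nu x.f,$$
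with the usual semantics. Unless they occur inside other formulae, they are closed. The formulae without $\vee$ form $\mathcal L_c$, and those without $\vee$ and $\mu$ form $\mathcal L_d$. □

We write $\neg f$ for the dual of $f$, and $f\models g$ if every model of $f$ satisfies $g$. As in [10], $p\le_d q$ means that $q$ satisfies every formula of $\mathcal L_d$ that $p$ satisfies. The size $n$ of an input is the length of its formulae plus $|\mathcal A|$.

We use the standard evaluation game between Eve and Adam [8], played on the Fischer–Ladner closure of a formula. In all games, a player who must move and cannot loses. A sequence of states with priorities is *accepting* if the largest priority occurring infinitely often is even.

**Definition 3** A *conjunctive system* has finitely many states, each with a priority, and an initial state. A state is either *false* or has a set of *obligations* $[a]y$ and $\langle a\rangle y$, where $y$ is a state.

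At a position $(x,p)$, Adam wins if $x$ is false. Otherwise he chooses an obligation of $x$. An $a$-derivative $p'$ is then chosen, by Adam for $[a]y$ and by Eve for $\langle a\rangle y$, and play continues at $(y,p')$. Eve wins an infinite play if its states are accepting. The system accepts $p$ if she wins from the initial state and $p$. □

**Lemma 4** Conjunctive systems and $\mathcal L_c$ define the same properties, effectively. The same holds for systems with only even priorities and $\mathcal L_d$. A formula of length $\ell$ yields a system with $O(\ell^2)$ states.

**proof** A system is a hierarchical system of equations, each right side being $F$ or a conjunction of obligations. Eliminating its variables by substitution introduces only fixed point operators: $\mu$ for odd priorities and $\nu$ for even ones.

Conversely, in the evaluation game of a formula of $\mathcal L_c$, every non-modal choice is Adam's. Take as states the pairs $(g,k)$ of a closure formula and a priority, with priority $k$. Declare $(g,k)$ false if non-modal moves lead from $g$ to $F$ or to a cycle with odd largest priority. Otherwise give it the obligation $[a](g',k')$ or $\langle a\rangle(g',k')$ whenever such moves lead to $[a]g'$ or $\langle a\rangle g'$ with largest priority $k'$. This merely groups the moves of the evaluation game. □

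**Definition 5** A *disjunctive automaton* $M=(Q,s_0,\Delta,\Omega)$ has finitely many states, with priorities $\Omega$. Each $\Delta(s)$ is a set of *transitions* $B=(B_a)_{a\in\mathcal A}$ with $B_a\subseteq Q$.

At a position $(s,p)$, Eve chooses $B\in\Delta(s)$. Adam chooses an action $a$ and either a state in $B_a$ or an $a$-derivative of $p$. Eve supplies the other of the two, and play continues at the resulting pair. She wins an infinite play if its states are accepting. We write $L(s)$ for the class of processes on which she wins from $s$. □

**Proposition 6** The following are known.

1. An equivalent disjunctive automaton with $\mathrm{poly}(n)$ priorities can be computed from a formula in time $2^{\mathrm{poly}(n)}$ [8a, 13].
2. A satisfiable formula has a finite-state model. Satisfiability is EXPTIME-hard, and it is decidable in time exponential in a polynomial of the size of the closure [4, 6, 8].
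3. A Büchi word automaton with $m$ states has an equivalent deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$ priorities [20].
4. Parity games are positionally determined. Those with $N$ positions and $d$ priorities are solved in time $N^{O(d)}$. A finite game whose winning condition for Eve is a union of parity conditions (a Rabin condition) is determined, and if she wins it she has a positional winning strategy [4, 22]. □

An automaton is *trimmed* if every $L(s)$ is nonempty. Each state then has a transition. The empty states are found by solving a parity game, and they can be deleted together with the transitions that mention them. So every satisfiable formula has a trimmed automaton.

## 3 The strongest disjunction-free consequence

For an unsatisfiable formula both strongest consequences are $F$. In this section $f$ is satisfiable and $M=(Q,s_0,\Delta,\Omega)$ is a trimmed automaton for it.

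### 3.1 The envelope

A disjunction-free formula cannot tell which transition of $M$ a model uses. It must keep track of a set of states, and a diamond must be justified for every transition of every state in that set.

**Definition 7** For $S\subseteq Q$ and $a\in\mathcal A$, let
$$\mathrm{all}_a(S)=\{(s,t)\mid s\in S,\ t\in B_a\text{ for some }B\in\Delta(s)\}.$$
An *$a$-selection* for $S$ is a relation $\rho\subseteq\mathrm{all}_a(S)$ such that, for all $s\in S$ and $B\in\Delta(s)$, some $t\in B_a$ has $(s,t)\in\rho$.

The range of a relation is written $\mathrm{ran}\,\rho$. A *thread* of a sequence $\rho_1\rho_2\cdots$ is a sequence $s_0s_1\cdots$, starting in the initial state, with $(s_{i-1},s_i)\in\rho_i$ for all $i$. □

**Definition 8** The *envelope game* on $p$ starts at $(\{s_0\},p)$. At $(S,q)$, Adam wins if $S=\emptyset$. Otherwise he chooses an action $a$ and one of two moves.

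- *Box move.* The relation is $\rho=\mathrm{all}_a(S)$, and Adam chooses an $a$-derivative $q'$ of $q$.
- *Diamond move.* Adam chooses an $a$-selection $\rho$ for $S$, and Eve chooses an $a$-derivative $q'$ of $q$.

Play continues at $(\mathrm{ran}\,\rho,q')$. Eve wins an infinite play if its relations have an accepting thread. In the *weak* envelope game she wins every infinite play. □

**Lemma 9** There are formulae $f^c\in\mathcal L_c$ and $f^d\in\mathcal L_d$ which hold in $p$ exactly when Eve wins, respectively, the envelope game and the weak envelope game on $p$. Conjunctive systems for them are computable in time $2^{2^{\mathrm{poly}(n)}}$. Moreover $f\models f^c\models f^d$.

**proof** The weak game is already the game of a conjunctive system. Its states are the subsets of $Q$, the state $\emptyset$ is false, and all priorities are $0$.

The sequences of relations with an accepting thread are recognized by a Büchi automaton with $\mathrm{poly}(|Q|)$ states. Determinize it. Now pair each set $S$ with a state of the deterministic automaton, which reads the relations played and supplies the priority. The result is a conjunctive system for the envelope game, of size $2^{\mathrm{poly}(|Q|)}$. Lemma 4 gives the formulae, and clearly $f^c\models f^d$.

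Let $p\models f$. Eve accompanies a play of the envelope game by a play of $M$ on $p$ that follows her winning strategy. At $(S,q)$, the accompanying position is $(s,q)$ with $s\in S$. Let $B$ be the transition that her strategy chooses there.

After a box move to $q'$, the strategy supplies a state $t\in B_a$, and $(s,t)\in\mathrm{all}_a(S)$. After a diamond move $\rho$, she takes $t\in B_a$ with $(s,t)\in\rho$, and the strategy supplies $q'$. Thus she is never stuck, the sets stay nonempty, and the accompanying play is an accepting thread. □

To prove that $f^c$ is strongest, we compare $M$ with a conjunctive system $h$, with initial state $x_0$, by means of the *entailment game*. It starts at $(s_0,x_0)$. At $(s,x)$, Adam wins if $x$ is false. Otherwise he chooses an obligation $o$ of $x$ and a transition $B\in\Delta(s)$. A state $t\in B_a$ is then chosen, by Adam if $o=[a]y$ and by Eve if $o=\langle a\rangle y$. Play continues at $(t,y)$.

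Eve wins an infinite play if the states of $M$ are not accepting or the states of $h$ are accepting.

**Lemma 10** If $f\models h$, then Eve has a positional winning strategy in the entailment game.

**proof** Her winning condition is a union of two parity conditions. By Proposition 6 it suffices to show that Adam has no winning strategy. Suppose that he has one.

Fix $m_t\in L(t)$ for every $t\in Q$. For each finite play $\pi$ that follows his strategy and ends at a position $(s,x)$, we define a process $r_\pi$. If $x$ is false, let $r_\pi=m_s$. Otherwise let $o$ and $B$ be his choices, and write $\pi t$ for the extension of $\pi$ in which $t$ is chosen. If $o=[a]y$ and he chooses $t$, let
$$r_\pi=a.r_{\pi t}+\sum_{b\in\mathcal A}\ \sum_{u\in B_b}b.m_u .$$
If $o=\langle a\rangle y$, let
$$r_\pi=\sum_{t\in B_a}a.r_{\pi t}+\sum_{b\ne a}\ \sum_{u\in B_b}b.m_u .$$
Let $r$ be the process belonging to the initial position.

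The automaton accepts $r$. At $r_\pi$ Eve chooses $B$, and she matches every derivative with the state from which it was defined. A play either enters some $m_u$ in state $u$, where she wins, or follows Adam's strategy forever. In the latter case the states of $M$ are accepting, because his strategy is winning.

The system $h$ rejects $r$. Adam chooses the obligations given by his strategy, and for a box he moves to $r_{\pi t}$. For a diamond, each derivative available to Eve corresponds to one of her moves in the entailment game. So the play ends at a false state, or Eve is stuck, or the states of $h$ are not accepting.

Thus $r\models f$ and $r\not\models h$, a contradiction. □

**Theorem 11** If $h\in\mathcal L_c$, then $f\models h$ iff $f^c\models h$. If $h\in\mathcal L_d$, then $f\models h$ iff $f^d\models h$.

**proof** The directions from right to left follow from Lemma 9. Let $f\models h$, and regard $h$ as a conjunctive system. Let $\sigma$ be the strategy of Lemma 10, and let $W$ be the set of positions reachable in plays that follow $\sigma$.

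Suppose $p\models f^c$. We give Eve a winning strategy in the game of $h$ on $p$. She accompanies each position $(x,q)$ by a position $(S,q)$ of the envelope game, reached by her winning strategy there, such that $S\times\{x\}\subseteq W$. The set $S$ is nonempty, so $x$ is not false.

If Adam chooses $[a]y$ and a derivative, she copies this as a box move. Every pair in $\mathrm{all}_a(S)$ is a choice open to Adam in the entailment game, so the invariant is preserved.

If Adam chooses $o=\langle a\rangle y$, she forms
$$\rho=\{(s,\sigma(s,x,o,B))\mid s\in S,\ B\in\Delta(s)\}.$$
This is an $a$-selection for $S$. She lets Adam play it as a diamond move, and copies the answer of her envelope strategy. The invariant is again preserved.

Eve therefore loses no finite play. In an infinite play with system states $x_0x_1\cdots$, the relations have an accepting thread $s_0s_1\cdots$. By the choice of the relations, the pairs $(s_i,x_i)$ form a play of the entailment game that follows $\sigma$. Since its states in $M$ are accepting, so is $x_0x_1\cdots$. Hence $p\models h$.

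If $h\in\mathcal L_d$, all its priorities are even and no thread is needed. The same argument then applies to every model of $f^d$. □

Thus $f^d$ contains everything that the fact $f$ can contribute to a synthesis algorithm for $\mathcal L_d$. Taking for $f$ a complete description of one process gives an exact form of the preorder of [10], in the style of [14].

**Corollary 12** Let $p$ be finite-state. Let $M_p$ have the processes reachable from $p$ as states, all of priority $0$. Give each state $s$ one transition $B$, where $B_a$ is the set of its $a$-derivatives.

Then $p\le_d q$ iff Eve wins the weak envelope game of $M_p$ on $q$. The relation is unchanged if $\mathcal L_c$ replaces $\mathcal L_d$.

**proof** The automaton is trimmed and accepts exactly the processes strongly equivalent to $p$, so the proof of Theorem 11 applies to it. By König's lemma every infinite play has a thread. Hence the two envelope games coincide. □

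### 3.2 Separation algorithm

A formula $h$ *separates* $f$ from $g$ if $f\models h$ and $h\wedge g$ is unsatisfiable. By Theorem 11, a separator exists in $\mathcal L_c$ iff $f^c\wedge g$ is unsatisfiable. Applying a general satisfiability test to $f^c$ would cost a third exponential. The next game avoids this.

Let $N=(Q',u_0,\Delta',\Omega')$ be a disjunctive automaton for $g$.

**Definition 13** The *separation game* between Builder and Pathfinder starts at $(\{s_0\},u_0)$. At $(S,u)$, Pathfinder wins if $S=\emptyset$. Otherwise Builder chooses $B\in\Delta'(u)$. Pathfinder chooses an action $a$ and one of two moves.

- *Box move.* The relation is $\rho=\mathrm{all}_a(S)$, and Pathfinder chooses $v\in B_a$.
- *Diamond move.* Pathfinder chooses an $a$-selection $\rho$ for $S$, and Builder chooses $v\in B_a$.

Play continues at $(\mathrm{ran}\,\rho,v)$. Builder wins an infinite play if the states of $N$ are accepting and the relations have an accepting thread. □

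**Lemma 14** Builder wins iff $f^c\wedge g$ is satisfiable. If the condition on threads is dropped, he wins iff $f^d\wedge g$ is satisfiable.

**proof** Let $p\models f^c\wedge g$. Builder keeps a current process and follows Eve's winning strategies in the envelope game and in the game of $N$. The latter supplies $B$.

In a box move, the strategy for $N$ answers $v$ by a derivative, which is copied as a box move of the envelope game. In a diamond move, the envelope strategy answers $\rho$ by a derivative, and the strategy for $N$ answers this derivative by $v$. Eve wins both accompanying plays, so Builder wins.

Conversely, fix a winning strategy of Builder. Take the finite plays that follow it as the states of a transition system. A play has one $a$-transition for each move of Pathfinder with action $a$, leading to the resulting extension by one round. Let $r$ be the initial play.

The automaton $N$ accepts $r$. Eve chooses Builder's transition $B$. She answers a state $v\in B_a$ by the derivative belonging to the box move $v$. She answers a derivative by the state of $N$ recorded in it.

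In the envelope game on $r$, Eve keeps the following invariant: at $(S^*,\pi)$, the set $S$ recorded at the end of $\pi$ is contained in $S^*$. If Adam makes a box move to an extension of $\pi$, the relation recorded in that extension is contained in $\mathrm{all}_a(S)\subseteq\mathrm{all}_a(S^*)$. If he plays a selection $\rho^*$, then $\rho^*\cap(S\times Q)$ is a selection for $S$, and Eve moves to the corresponding extension.

In either case the relation in the separation game is contained in the relation in the envelope game. So the sets stay nonempty, and an accepting thread of the former play is one of the latter. Hence $r\models f^c\wedge g$.

Omitting the threads gives the second statement. □

**Algorithm 15 (Separation)**

Input: Formulae $f$ and $g$.

Output: A conjunctive system separating $f$ from $g$, or "none".

1. If $f$ is unsatisfiable, return $F$.
2. Compute a trimmed automaton for $f$ and an automaton for $g$.
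3. Solve the separation game.
4. Return $f^c$ if Pathfinder wins, and "none" otherwise. □

**Theorem 16** Algorithm 15 runs in time $2^{2^{\mathrm{poly}(n)}}$ and returns a separator iff one exists in $\mathcal L_c$. Separability by $\mathcal L_d$ is decidable within the same bound. In particular, it is decidable in 2EXPTIME whether a formula is equivalent to one without $\vee$.

**proof** Correctness follows from Theorem 11 and Lemma 14. For $\mathcal L_d$, drop the condition on threads and return $f^d$. For definability, take $g=\neg f$.

The game has $2^{2^{\mathrm{poly}(n)}}$ positions and moves. Builder's winning condition is recognized by a Büchi automaton with $2^{\mathrm{poly}(n)}$ states, which guesses the thread and checks both parity conditions. Determinization gives a parity game with $2^{2^{\mathrm{poly}(n)}}$ positions and $2^{\mathrm{poly}(n)}$ priorities. Proposition 6 gives the time bound. □

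The algorithm also decides whether $f$ is equivalent to a disjunction-free formula on the models of an assumption $e$: separate $f\wedge e$ from $\neg f\wedge e$. By duality, elimination of $\wedge$ is decidable as well.

## 4 Facts without $\vee$ and $\mu$

### 4.1 Two laws

A *context* is given by $C::=[\ ]\mid a.C+r$, where $r$ is a finite-state process. We write $C[p]$ for the result of filling the hole with $p$.

**Definition 17** A formula $f$ obeys the *exchange law* if
$$C[p_1+p_2]\models f\ \text{ and }\ C[q_1+q_2]\models f\quad\text{imply}\quad C[p_1+q_1]\models f,$$
for all contexts $C$ and all finite-state $p_1,p_2,q_1,q_2$ with $\mathrm{init}(p_2)\cap\mathrm{init}(q_2)=\emptyset$.

It obeys the *limit law* if a finite-state process satisfies $f$ whenever, for every $k$, it is related by $\sim_k$ to some model of $f$. □

The example $\langle a\rangle T\vee\langle b\rangle T$ of [10] violates the exchange law. It holds in $\mathbf 0+a.\mathbf 0$ and in $\mathbf 0+b.\mathbf 0$, but not in $\mathbf 0+\mathbf 0$.

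**Lemma 18** Every formula without $\vee$ obeys the exchange law. Every formula without $\mu$ obeys the limit law.

**proof** We prove the exchange law for all states of a conjunctive system together, by induction on $C$. A false state has no models. Any other state is the conjunction of its obligations, so it suffices to treat one obligation.

Let $C=[\ ]$. A box holds in a sum iff it holds in every summand. For $\langle a\rangle y$, one of $p_2,q_2$ has no $a$-transition, so $p_1$ or $q_1$ supplies a witness.

Let $C=a.C'+r$. For fixed $r$, an obligation with target $y$ is either independent of the hole, or holds in $C[p]$ exactly when $C'[p]$ is accepted from $y$. The induction hypothesis applies.

Now let $f$ have no $\mu$, and let a finite-state $p$ violate it. The evaluation game is finite, and Eve wins all infinite plays. So Adam can force a win within some number $k$ of moves. This strategy transfers to every process related to $p$ by $\sim_k$. □

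For the converse, fix $f$. Let $\mathrm{Cl}$ be its Fischer–Ladner closure together with $T$ and all $\langle a\rangle T$, so that $|\mathrm{Cl}|=O(n)$. The *type* $\mathrm{tp}(p)$ is the set of formulae of $\mathrm{Cl}$ that hold in $p$. Let $\Theta$ be the set of types. For each $\tau\in\Theta$, fix a finite-state process $p_\tau$ of type $\tau$.

**Lemma 19** If every formula $\langle a\rangle g$ or $[a]g$ in $\mathrm{tp}(p)$ belongs to $\mathrm{tp}(q)$, then $\mathrm{tp}(p)\subseteq\mathrm{tp}(q)$. Consequently:

1. $\mathrm{tp}(p)$ depends only on the sets of types of its $a$-derivatives, for $a\in\mathcal A$;
2. sum and action prefix are well defined on types;
3. $\mathrm{tp}(p)\subseteq\mathrm{tp}(q)$ implies $\mathrm{tp}(C[p])\subseteq\mathrm{tp}(C[q])$.

**proof** At $q$, Eve copies a winning strategy for $p$ until the play reaches a modal formula. That formula holds in $p$, hence in $q$, and she wins from there. If no modal formula is reached, she wins as she does at $p$.

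The consequences follow by inspecting the modal formulae, with induction on $C$ for the last. □

The *residual* of a context $C$ is $R=\{\tau\in\Theta\mid C[p_\tau]\models f\}$. By Lemma 19, $C[p]\models f$ iff $\mathrm{tp}(p)\in R$, and $R$ is upward closed in $\Theta$.

**Lemma 20** Let $f$ obey the exchange law, and let $R$ be a nonempty residual. For each action $a$ there are a residual $U_a$ and a set $\mathcal H_a$ of residuals contained in $U_a$ with the following property.

$(*)$ $\mathrm{tp}(p)\in R$ iff, for every $a$, all $a$-derivatives of $p$ have their types in $U_a$, and each $H\in\mathcal H_a$ contains the type of some $a$-derivative of $p$.

Moreover, there is $\beta\subseteq\mathrm{Cl}$ with $U_a=\{\tau\in\Theta\mid\beta\subseteq\tau\}$. For each $H\in\mathcal H_a$ there is $\delta\subseteq\mathrm{Cl}$ with $H=\{\tau\in U_a\mid\tau\cap\delta\ne\emptyset\}$.

**proof** Let $R$ be the residual of $C$. For a family $G=(G_a)_{a\in\mathcal A}$ of sets of types, put
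$$p_G=\sum_a\sum_{\tau\in G_a}a.p_\tau .$$
Call $G$ *good* if $\mathrm{tp}(p_G)\in R$. Good families exist by Lemma 19. We use three instances of the exchange law.

(i) The union of two good families is good: take $p_2=q_2=\mathbf 0$. Hence the union $U$ of all good families is good.

(ii) If $G$ is good and $G\subseteq G'\subseteq U$, then $G'$ is good. Apply the law to $p_G+\mathbf 0$ and $p_{G'}+p_U$.

(iii) If $G$ and $G'$ are good, so is the family that agrees with $G$ at $a$ and with $G'$ elsewhere. Take for $p_1$ the $a$-summands of $p_G$, and for $q_2$ the $a$-summands of $p_{G'}$, with $p_2$ and $q_1$ the remaining summands.

Write $U[a{:=}X]$ for $U$ with its component at $a$ replaced by $X$. By (iii), $G$ is good iff every $U[a{:=}G_a]$ is good. Let $\mathcal H_a$ consist of the minimal sets $H\subseteq U_a$ for which $U[a{:=}U_a\setminus H]$ is not good. By (ii), $U[a{:=}X]$ is good iff $X\subseteq U_a$ and $X$ meets every member of $\mathcal H_a$. This proves $(*)$.

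The set $U_a$ is the residual of $C[a.[\ ]+p_U]$. For $H\in\mathcal H_a$ put $G=U[a{:=}U_a\setminus H]$. By minimality of $H$, the residual of $C[a.[\ ]+p_G]$ is $H$.

Let $\beta=\{g\mid[a]g\in\mathrm{tp}(p_U)\}$. Every type in $U_a$ contains $\beta$. Conversely, if $\beta\subseteq\tau$, adding $a.p_\tau$ to $p_U$ falsifies no modal formula of $\mathrm{Cl}$. The type stays in $R$ by Lemma 19, so $\tau\in U_a$.

Finally let $\delta=\{g\mid\langle a\rangle g\in\mathrm{Cl}\setminus\mathrm{tp}(p_G)\}$. The types in $U_a\setminus H$ are disjoint from $\delta$. If $\tau\in H$, adding $a.p_\tau$ to $p_G$ moves its type into $R$. By Lemma 19 some modal formula becomes true. It must be a diamond, so $\tau\cap\delta\ne\emptyset$. □

**Theorem 21** For every formula $f$, the following are equivalent.

1. $f$ is equivalent to a formula of $\mathcal L_d$.
2. $f$ is equivalent to a formula without $\vee$, and also to a formula without $\mu$.
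3. $f$ obeys the exchange law and the limit law.

When they hold, $f$ is equivalent to a conjunctive system with $2^{O(n)}$ states, all of priority $0$.

**proof** Clearly 1 implies 2, and 2 implies 3 by Lemma 18. Assume 3.

Define a system $h$ whose states are residuals, all of priority $0$. The initial state is $R_0=\{\tau\mid f\in\tau\}$, and the empty residual is false. A nonempty residual has the obligations $[a]U_a$ and $\langle a\rangle H$, for $H\in\mathcal H_a$, given by Lemma 20. Keep only the reachable states. Apart from $R_0$, each is described by one or two subsets of $\mathrm{Cl}$, so there are $2^{O(n)}$ of them.

We have $f\models h$, since by $(*)$ Eve can keep the type of the current process in the current residual.

Conversely, let a finite-state $p$ be accepted from $R$. We claim that for every $k$ there is a process $p(R,k)\sim_k p$ whose type lies in $R$. For $k=0$ this holds because $R\ne\emptyset$. For the step, let $p(R,k+1)$ be the sum of all $a.p'(R',k)$ such that $p\xrightarrow{a}p'$, $R'\in\{U_a\}\cup\mathcal H_a$, and $p'$ is accepted from $R'$.

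Every $a$-derivative of $p$ is accepted from $U_a$, so it is represented in this sum. Hence $p(R,k+1)\sim_{k+1}p$. Every $H\in\mathcal H_a$ is represented too, and $H\subseteq U_a$. So the type of the sum lies in $R$ by $(*)$.

By the claim and the limit law, every finite-state model of $h$ satisfies $f$. The finite model property gives $h\models f$. □

### 4.2 Translation algorithm

**Algorithm 22 (Translation into $\mathcal L_d$)**

Input: A satisfiable formula $f$. (An unsatisfiable one is translated to $F$.)

Output: An equivalent conjunctive system with even priorities, or "none".

1. Compute $\Theta$, with its operations of sum and prefix.
2. Form all triples $(\tau_1+\tau_2,\ \sigma_1+\sigma_2,\ \tau_1+\sigma_1)$ of types such that $\tau_2$ and $\sigma_2$ share no formula $\langle a\rangle T$. Close this set under the maps $\tau\mapsto a.\tau+\eta$, for $\eta\in\Theta$, applied to all three components at once. Return "none" if some triple contains $f$ in its first two components but not in the third.
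3. Let $M^0$ be a trimmed automaton for $f$ with all priorities changed to $0$. Return "none" if $M^0$ accepts a finite-state model of $\neg f$.
4. Return the system of Theorem 21. □

**Theorem 23** Algorithm 22 is correct and runs in time $2^{\mathrm{poly}(n)}$.

**proof** Step 1 makes exponentially many satisfiability tests, each with a closure of size $O(n)$. A type is determined by its modal formulae, so the operations can be tabulated. Step 2 tests the exchange law, by Lemma 19, and involves at most $|\Theta|^3$ triples.

Step 3 tests the limit law; the idea of discarding the priorities is that of [15]. Indeed, $M^0$ accepts a finite-state $p$ iff, for every $k$, $p$ is related by $\sim_k$ to a model of $f$.

- If such models exist, Eve can survive any number of rounds on $p$. The game is finite, so she can survive forever.
- If $M^0$ accepts $p$, follow her strategy for $k$ rounds. At each position $(s,q)$ then reached, substitute a member of $L(s)$. The resulting tree is a model of $f$ related to $p$ by $\sim_k$.

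To carry out Step 3, take an automaton $N$ for $\neg f$ and play on pairs of states. Builder chooses a transition in each automaton. Pathfinder chooses an action and a state for it in one of the two transitions, and Builder chooses a partner in the other. The priorities are those of $N$.

A common model gives Builder a winning strategy. A positional winning strategy, read as a transition system, is a finite-state common model. This parity game has $2^{\mathrm{poly}(n)}$ positions and $\mathrm{poly}(n)$ priorities.

In Step 4, a type $\tau$ lies in $U_a$ iff $\eta+a.\tau\in R$ for some $\eta\in\Theta$. The members of $\mathcal H_a$ are found by trying every $\delta\subseteq\mathrm{Cl}$. By (ii) in Lemma 20, minimality can be tested by deleting one element at a time. All steps take time $2^{\mathrm{poly}(n)}$. □

## 5 Lower bounds

**Lemma 24** Let $r$ be a deterministic process in which every reachable state has a transition. If $h\in\mathcal L_c$ holds in every infinite word that $r$ can perform, then $r\models h$.

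**proof** In the game of a conjunctive system on a deterministic process, Eve never has a choice. If Adam wins on $r$, he therefore wins by a single play. This play follows a word, which extends to an infinite word $w$ of $r$. The same play wins on $w$. □

The exchange law alone does not characterize $\mathcal L_c$.

**Proposition 25** Some formula obeys the exchange law and has no equivalent in $\mathcal L_c$.

**proof** Let $\mathcal A=\{a,b\}$, $e=\langle a\rangle T\wedge\langle b\rangle T$ and $\Box g=[a]g\wedge[b]g$. The formula
$$f=\mu x.\nu y.\big((e\wedge\Box x)\vee(\neg e\wedge\Box y)\big)$$
says that no path meets infinitely many states offering both actions.

A process satisfies $f$ iff all its derivatives do. This gives the exchange law. Every infinite word satisfies $f$, but the process $r=a.r+b.r$ does not. Apply Lemma 24. □

The next two proofs encode $m$ bits by a *block* $(1,b_1)\cdots(m,b_m)\#$, where the pairs $(j,b)$ and the symbol $\#$ are actions. Put
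$$\mathrm{next}(g)=\nu z.\Big([\#]g\wedge\bigwedge_{i,c}[(i,c)]z\Big),\qquad
\mathrm{bit}(j,b)=\nu z.\Big([(j,1-b)]F\wedge\bigwedge_{i,c}[(i,c)]z\Big).$$
At the start of a block, the first formula requires $g$ at the start of the next block on every path. The second requires bit $j$ of the current block to be $b$ on every path.

**Theorem 26** Definability in $\mathcal L_c$ and definability in $\mathcal L_d$ are EXPTIME-hard. Separability by $\mathcal L_c$ is 2EXPTIME-hard.

**proof** Given a formula $e$ and new actions $b,c$, let $f=e\wedge(\langle b\rangle T\vee\langle c\rangle T)$. If $e$ is unsatisfiable, $f$ is equivalent to $F$. Otherwise $e$ has a finite-state model $p$ without the new actions. Then $p+b.\mathbf 0$ and $p+c.\mathbf 0$ satisfy $f$, while $p+p$ does not. So the exchange law fails. This proves the first statement.

For the second we use realizability of linear temporal logic, which is 2EXPTIME-hard [21]. An instance is a formula $\theta$ over input bits $1,\dots,k$ and output bits $k+1,\dots,m$. It is *realizable* if the outputs of each round can be chosen from the inputs so far in such a way that $\theta$ always holds.

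Write $\theta$ in negation normal form and translate it into $\hat\theta$. The literals become formulae $\mathrm{bit}(j,b)$, the Boolean connectives are kept, and the next-time operator becomes $\mathrm{next}$. Until and release become
$$\mu y.\big(\hat\theta_2\vee(\hat\theta_1\wedge\mathrm{next}(y))\big)\quad\text{and}\quad\nu y.\big(\hat\theta_2\wedge(\hat\theta_1\vee\mathrm{next}(y))\big).$$
Induction on $\theta$ gives two properties. If $p\models\hat\theta$, every infinite sequence of blocks labelling a path of $p$ satisfies $\theta$. Conversely, such a sequence which satisfies $\theta$ is, as a process, a model of $\hat\theta$.

Let $g$ say that all paths follow the format of blocks, that both values are offered at each input position, and that some action is offered at every other position. This is an initial condition together with an invariant of modal depth two. Both $\hat\theta$ and $g$ have polynomial length.

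Suppose $\theta$ is not realizable. Take a Büchi automaton for the sequences of blocks that violate $\theta$. Turn its transitions into box obligations, and give its accepting states priority $1$ and the others priority $0$. The resulting system says that no path is labelled by such a sequence, so it follows from $\hat\theta$. No model of $g$ satisfies it, since choosing one transition at each step would then realize $\theta$. Hence it is a separator.

Suppose $\theta$ is realizable. The tree of plays of a realizing strategy is a deterministic model of $g$, and all its infinite words satisfy $\hat\theta$. By Lemma 24, it satisfies every consequence of $\hat\theta$ in $\mathcal L_c$. Hence no separator exists. □

Although the exact translation of Theorem 21 is singly exponential, approximation can cost more.

**Theorem 27** For each $m$ there is a formula $f$ of size $O(m^2)$ such that every conjunctive system $h$ with $f^c\models h\models f^d$ has at least $2^{2^m}-1$ states.

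**proof** Add the actions $\mathsf{cut}$, $\mathsf{end}$ and $\mathsf{mark}$, and put
$$\begin{aligned}
\mathrm{find}(g)&=\mu y.\Big([\mathsf{end}]F\wedge\big((\langle\mathsf{mark}\rangle T\wedge g)\vee([\mathsf{mark}]F\wedge\mathrm{next}(y))\big)\Big),\\
\mathrm{later}(g)&=\nu y.\big([\mathsf{cut}]\mathrm{find}(g)\wedge\mathrm{next}(y)\big),\\
\mathrm{match}&=\bigwedge_j\bigvee_b\big(\mathrm{bit}(j,b)\wedge\mathrm{later}(\mathrm{bit}(j,b))\big),\\
f&=\mu y.\big([\mathsf{cut}]F\wedge(\mathrm{match}\vee\mathrm{next}(y))\big).
\end{aligned}$$
For sets $X,Y$ of blocks, let $w(X,Y)$ be the word that lists $X$, then $\mathsf{cut}$, then $Y$, then $\mathsf{end}$.

Consider a path labelled $w(X,Y)$ in a model of $f$. The formula $\mathrm{match}$ holds at the start of some block of $X$. That block equals the first block after $\mathsf{cut}$ whose starting state offers $\mathsf{mark}$, and such a block must exist. So if $X\cap Y=\emptyset$, then $f$ implies that $w(X,Y)$ cannot be performed. This consequence is in $\mathcal L_d$, and therefore $w(X,Y)\not\models h$.

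Now let $v\in X\cap Y$. Write $w(X,Y)=C[p]$, with the hole at the start of $v$ in the list of $Y$. Both $C[p+\mathsf{mark}.\mathbf 0]$ and $C[q]$ satisfy $f$, where $q=v.(\mathsf{mark}.\mathbf 0+v.\mathsf{end}.\mathbf 0)$. Apply the exchange law for $f^c$ with $p_1=p$, $p_2=\mathsf{mark}.\mathbf 0$, $q_1=\mathbf 0$ and $q_2=q$. It gives $w(X,Y)\models f^c$, so $w(X,Y)\models h$.

For nonempty $X$ with complement $\overline X$, fix a play that Adam wins on $w(X,\overline X)$. It must cross $\mathsf{cut}$, since otherwise it would also win on $w(X,X)$. Let $x_X$ be the state of $h$ entered on crossing.

Suppose $x_X=x_{X'}$ with $X'\not\subseteq X$. Join the first part of the play for $X'$ to the second part of the play for $X$. This wins on $w(X',\overline X)$, although $X'\cap\overline X\ne\emptyset$. Hence the states $x_X$ are pairwise distinct. □

## 6 Conclusion

We have shown that the restriction imposed in [10] can be analysed effectively. Any fact of the μ-calculus can be replaced by its strongest consequence in $\mathcal L_d$. Nothing is lost exactly when the fact obeys the exchange law and the limit law, and deciding this is EXPTIME-complete. If least fixed points are admitted, strongest disjunction-free consequences still exist, and elimination of disjunction remains decidable.

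Two problems about $\mathcal L_c$ remain. Its definability problem is EXPTIME-hard and lies in 2EXPTIME, and we have not closed this gap. Also, our characterization of $\mathcal L_c$ goes through the separation game. Proposition 25 shows that a characterization by laws must add a condition on infinite behaviour to the exchange law, and we do not know a simple one.
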